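# Bucket Sampling for Approximate Maximum Search in Low-Rank Tensors of High Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Star sampling searches for the large entries of a tensor given by a CANDECOMP/PARAFAC (CP) factorization. Its guarantee assumes nonnegative factors, and the number of samples it asks for can be exponential in the order of the tensor. In this work, we allow arbitrary real factors, of rank $R$ and order $N$. For any $\delta\in(0,1/2]$, we deterministically split the entries into at most $(20R/\delta)^R$ buckets. Each entry differs from the representative of its bucket by at most $\delta$ times the largest magnitude in the tensor. Apart from a term linear in the number of factor rows, this takes $N(R\log N/\delta)^{O(R)}$ operations. The largest magnitude can thus be approximated within a factor $1-\delta$ in time nearly linear in $N$, for fixed $R$ and $\delta$. In earlier approximation schemes, the exponent of $N$ grows with $R$. We also list the entries in approximately decreasing order of magnitude, reaching any given entry after fewer candidates than the star sampling bound prescribes. The cost is exponential in the rank. Under the Exponential Time Hypothesis, the exponent $O(R)$ cannot be replaced by $o(R)$, even for nonnegative factors.

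## 1 Introduction

A low-rank factorization can describe an array that is far too large to write down. Any one entry is cheap to compute from the factors, but the location of the large entries is not apparent. These entries are often the purpose of the model. They give the best set of items for a user, the mode of a mixture distribution, or the worst discrepancy between two fitted models. In the last case, and in many learned models, the factors have both signs, and an entry may be much smaller than the terms that add up to it.

We study this search problem for the CP model. The input consists of factor matrices $\boldsymbol A^{(n)}\in\mathbb R^{L_n\times R}$, $n\in[N]$, with $N\ge2$. They define a tensor $\mathcal X$ with entries

$$x_{\boldsymbol i}=\sum_{r=1}^R a^{(1)}_{i_1r}\cdots a^{(N)}_{i_Nr},\qquad \boldsymbol i=(i_1,\dots,i_N).\tag{1}$$

We write $L=L_1+\dots+L_N$, $\|\mathcal X\|_\infty=\max_{\boldsymbol i}|x_{\boldsymbol i}|$ and $\|\mathcal X\|_k^k=\sum_{\boldsymbol i}|x_{\boldsymbol i}|^k$. Given $t$ and an accuracy $\delta\in(0,1/2]$, the goal is to find $t$ distinct index tuples such that the $j$-th has magnitude at least $1-\delta$ times the $j$-th largest magnitude. For a nonnegative tensor, this is the usual approximate top-$t$ problem.

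We solve this problem deterministically, for all real factors, in $(R/\delta)^{O(R)}\operatorname{poly}(N,L,t)$ arithmetic operations. The degree of the polynomial is an absolute constant.

## 2 Related Work

Our starting point is the star sampling method of [Lu *et al.*, 2017], which extends diamond sampling [Ballard *et al.*, 2015] to tensors. For nonnegative factors and an integer $k\ge1$, it prepares $R^k$ compound nodes and draws $\boldsymbol i$ with probability $x_{\boldsymbol i}^k/\|\mathcal X\|_k^k$. Theorem 1 of that paper shows that

$$s\ \ge\ \frac{3\ln(2/\sigma)}{\gamma^2}\cdot\frac{\|\mathcal X\|_k^k}{x_{\boldsymbol i}^k}\tag{2}$$

samples suffice to estimate $x_{\boldsymbol i}^k$ within relative error $\gamma\in(0,1)$, with probability $1-\sigma$.

The last ratio can be huge even when the maximum is well separated. Consider the rank-two tensor with one entry equal to 2 and all others equal to 1. At the maximum the ratio is $1+2^{-k}(\prod_nL_n-1)$, so $k$ must grow linearly with $N$ to keep it small. Even if compound nodes that differ by a permutation are identified, there are $\binom{R+k-1}{k}$ of them. For such $k$ and fixed $R$, this is $\Omega(N^{R-1})$.

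Other methods with guarantees meet the same barrier. The error bound for power iteration without truncation [Grasedyck *et al.*, 2019] also requires a power linear in $N$. For nonnegative factors, maximum search is MAP inference in a naive Bayes model. The approximation scheme of [de Campos, 2011] applies to it, with an exponent that grows with $R$.

For signed factors, one can merge the modes one at a time and compress the result by the kernels of [Agarwal *et al.*, 2004]. We regard this approach as known. It gives each of the $N$ compressions an accuracy of $\delta/N$, so its time bound contains the factor $(N/\delta)^{\Theta(R)}$. The same factor appears in the deterministic algorithm of [Fu, 2026] for the $\ell_1$ distance between mixtures of product distributions. For that norm, random sampling gives time polynomial in $R$ [Bhattacharyya *et al.*, 2026]. For the maximum, such a bound would imply P = NP [Conaty *et al.*, 2017].

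Exact search is NP-hard already for signed tensors of rank two [Sidiropoulos *et al.*, 2022]. That paper and [Xiao and Zeng, 2025] propose iterative methods without a worst-case approximation ratio.

We keep the idea of merging and compressing, but prevent the $N$ errors from adding up. The main step is an inequality for CP tensors. It shows that suitable perturbations of relative size $\epsilon$, applied to all modes at once, change an entry by only $O(\epsilon R^2\log^2N)\|\mathcal X\|_\infty$, however much cancellation occurs. This has three consequences for real factors.

- The factor $(N/\delta)^{\Theta(R)}$ becomes $(R\log N/\delta)^{O(R)}$ (Theorem 1). To our knowledge, this is the first approximation scheme for the problem in which the exponent of $N$ is independent of the rank.
- The entries above a threshold can be listed or sampled at small cost per entry, up to an additive slack $O(\delta)\|\mathcal X\|_\infty$ in the threshold (Theorem 2).
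- For any real $k\ge1$, a deterministic search reaches each nonzero entry $x_{\boldsymbol i}$, with its exact value, after at most $\sqrt e\,\|\mathcal X\|_k^k/|x_{\boldsymbol i}|^k$ candidates (Theorem 3). This is below (2) for all $\gamma,\sigma\in(0,1)$. The count can also be exponentially smaller: in the example above, the maximum is the first candidate.

Theorem 4 gives the lower bound on the exponent. Our running times are improvements when the rank is small and the order is high. For low order and large rank, star sampling with a small $k$ can be much cheaper.

## 3 Bucket Sampling

Let $*$ denote the entrywise product of vectors. To each index tuple we attach the vector $\boldsymbol v_{\boldsymbol i}=\boldsymbol a^{(1)}_{i_1*}*\cdots*\boldsymbol a^{(N)}_{i_N*}$, the product of the rows that it selects. For $\boldsymbol u\in\mathbb R^R$, let $\mathcal X_{\boldsymbol u}$ be the tensor with entries

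$$x_{\boldsymbol i}(\boldsymbol u)=\langle\boldsymbol u,\boldsymbol v_{\boldsymbol i}\rangle .$$

The all-ones vector gives $\mathcal X$. Our construction serves all $\boldsymbol u$ at once.

### 3.1 Building the Buckets

A *mode* is a finite nonempty list of rows in $\mathbb R^R$. It is *scaled* if each column either is zero or has largest magnitude 1. The scaled copy of a mode is obtained by dividing each nonzero column by its largest magnitude.

We first divide $[-1,1]$ into intervals that become shorter toward $\pm1$. Put $h(a)=1+1/N-|a|$, and give $a\in[-1,1]$ the label

$$\big(\mathbf 1[a\ge0],\ \lfloor\log_{3/2}(Nh(a))\rfloor\big).$$

There are at most $J=2+2\log_{3/2}(N+1)$ labels, and the numbers with a given label form an interval. If $a$ and $b$ have the same label, then

$$|a-b|=|h(a)-h(b)|\le h(a)/2.\tag{3}$$

A *cell* is a product of $R$ such intervals, and is therefore convex. Two rows of a mode are in the same *class* if their scaled copies lie in the same cell.

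Each class is divided further according to its own shape. An *$\epsilon$-grouping* of a list $C$ is a partition of $C$ in which any two rows $\boldsymbol y,\boldsymbol z$ of one group satisfy

$$\boldsymbol y-\boldsymbol z\in\epsilon\,(\operatorname{conv}C-\operatorname{conv}C).\tag{4}$$

This condition is unaffected by scaling the columns. Lemma 4 constructs such a partition with few groups.

Algorithm 1 alternates between keeping one row per group and merging the modes in pairs. Its parameters are

$$d=R\lceil\log_2(7N)\rceil,\qquad T=\lceil\log_2N\rceil+1,\qquad \epsilon=\frac{\delta}{16d^2T}.\tag{5}$$

We also put

$$M=(5JR/\epsilon)^R=\big(O(R^3\log^4N/\delta)\big)^R.$$

**Algorithm 1** Building the buckets

1. Start with $N$ modes, the $n$-th holding the rows of $\boldsymbol A^{(n)}$.
2. Repeat $T$ times:
   - (a) *Thin.* Split every mode into classes, compute an $\epsilon$-grouping of each class, and keep one row from each group.
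   - (b) *Merge.* Pair up consecutive modes, and replace each pair $S,S'$ by the list of all $\boldsymbol y*\boldsymbol y'$ with $\boldsymbol y\in S$, $\boldsymbol y'\in S'$. An unpaired mode is carried over.
3. Compute a $(\delta/4)$-grouping of the single remaining mode, taken as a whole, and keep one row from each group.

Every row that occurs is a product of original rows and carries the corresponding indices. The rows kept in step 3 therefore give a set $\Psi$ of index tuples, which we call the *pool*.

Any tuple $\boldsymbol i$ can be followed through the algorithm. It starts by selecting one row in each mode. Whenever rows are grouped, we replace each selected row by the row kept from its group. Whenever two modes are merged, we select the product of their selected rows. This ends at a tuple $\pi(\boldsymbol i)\in\Psi$. The *bucket* of $\boldsymbol j\in\Psi$ is $\pi^{-1}(\boldsymbol j)$, and $\boldsymbol j$ is its *representative*.

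### 3.2 Top-$t$ Extraction

There are two ways to obtain further entries. The first sorts the pool by magnitude and then lists, or samples from, the leading buckets. It is cheap per entry, and its error is measured against $\|\mathcal X\|_\infty$.

The second has an error relative to the largest entry not yet listed. It uses the partitioning procedure of [Lawler, 1972]. For each $n$, we run Algorithm 1 on $\boldsymbol A^{(n)},\dots,\boldsymbol A^{(N)}$ to get a pool $\Psi_n$. The algorithm and its error analysis also apply to a single matrix. The *witness* of a prefix $\boldsymbol p=(i_1,\dots,i_n)$ is a tuple $(\boldsymbol p,\boldsymbol j)$, with $\boldsymbol j\in\Psi_{n+1}$, whose entry has the largest magnitude. A full tuple is its own witness.

**Algorithm 2** Listing with relative error

1. Put the empty prefix in a priority queue. The key of a prefix is the magnitude of the entry at its witness.
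2. While the queue is nonempty and more entries are wanted:
   - (a) Remove a prefix with the largest key, say of length $n$. Output its witness $\boldsymbol i$ and the value $x_{\boldsymbol i}$.
   - (b) Insert all prefixes $(i_1,\dots,i_{n'-1},l)$ with $n<n'\le N$ and $l\in[L_{n'}]\setminus\{i_{n'}\}$.

### 3.3 Theoretical Analysis

We first bound the error of one thinning step, and then derive the guarantees. Let $S_1,\dots,S_m$ be scaled modes, with $m\le N$. For $\boldsymbol u\in\mathbb C^R$, define the multilinear form

$$F_{\boldsymbol u}(\boldsymbol v_1,\dots,\boldsymbol v_m)=\sum_{r=1}^Ru_r\prod_{n=1}^mv_{nr}.$$

Let $\|F_{\boldsymbol u}\|$ be the maximum of $|F_{\boldsymbol u}|$ on $S_1\times\dots\times S_m$. By multilinearity, the same bound holds on the product of the convex hulls.

The first lemma bounds the form outside the convex hulls. The triangle inequality alone would lose a factor $B^m$ there. We instead eliminate one rank-one term at a time, in the spirit of Turán's power sum method [Turán, 1984].

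**Lemma 1.** *Let $\lambda\ge1$. Suppose that each $\boldsymbol v_n$ is a complex linear combination of rows of $S_n$ whose coefficients have absolute sum at most $B$, and that $\|\boldsymbol v_n\|_\infty\le\lambda$. Then*

$$|F_{\boldsymbol u}(\boldsymbol v_1,\dots,\boldsymbol v_m)|\le\lambda^m\big(1+(B+1)m\big)^{R-1}\|F_{\boldsymbol u}\|.$$

*Proof.* Let $H(m,\rho)=\sum_{j=0}^{\rho-1}\binom mj(B+1)^j$. We show by induction on $m$ that, if $\boldsymbol u$ has at most $\rho$ nonzero coordinates, then

$$|F_{\boldsymbol u}(\boldsymbol v_1,\dots,\boldsymbol v_m)|\le\lambda^mH(m,\rho)\|F_{\boldsymbol u}\|.\tag{6}$$

This suffices, since $H(m,R)\le(1+(B+1)m)^{R-1}$.

The claim is trivial for $\boldsymbol u=\boldsymbol0$, so assume $u_r\ne0$ for some $r$. If $m=0$, the form is the constant $\sum_lu_l$ and $H(0,\rho)=1$, so (6) holds.

Let $m\ge1$. If column $r$ of $S_1$ is nonzero, choose $\boldsymbol b\in S_1$ with $|b_r|=1$, and put $\beta=v_{1r}/b_r$. Otherwise $v_{1r}=0$, and we take any $\boldsymbol b\in S_1$ and $\beta=0$. In both cases $|\beta|\le\lambda$, and $\boldsymbol v'=\boldsymbol v_1-\beta\boldsymbol b$ has $v'_r=0$. Moreover, $\boldsymbol v'$ is a combination of rows of $S_1$ with absolute coefficient sum at most $B+\lambda\le\lambda(B+1)$. We have

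$$F_{\boldsymbol u}(\boldsymbol v_1,\dots,\boldsymbol v_m)=\beta F_{\boldsymbol u*\boldsymbol b}(\boldsymbol v_2,\dots,\boldsymbol v_m)+F_{\boldsymbol u*\boldsymbol v'}(\boldsymbol v_2,\dots,\boldsymbol v_m).$$

On $S_2\times\dots\times S_m$, the two forms on the right satisfy

$$\|F_{\boldsymbol u*\boldsymbol b}\|\le\|F_{\boldsymbol u}\|,\qquad \|F_{\boldsymbol u*\boldsymbol v'}\|\le\lambda(B+1)\|F_{\boldsymbol u}\|.$$

The vector $\boldsymbol u*\boldsymbol b$ has at most $\rho$ nonzero coordinates, and $\boldsymbol u*\boldsymbol v'$ has at most $\rho-1$. Now (6) follows from the induction hypothesis and Pascal's identity

$$H(m,\rho)=H(m-1,\rho)+(B+1)H(m-1,\rho-1).\qquad\square$$

The cells are chosen so that Lemma 1 applies along any line through two points of a cell, for some distance beyond those points. We restrict the form to such a line and apply Markov's inequality, as in the sensitivity bound of [Nisan and Szegedy, 1994]. Markov's inequality states that a real polynomial $p$ of degree at most $d$ satisfies $\max_{[0,1]}|p'|\le2d^2\max_{[0,1]}|p|$ [Borwein and Erdélyi, 1995].

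**Lemma 2.** *Let $\boldsymbol u$ be real. Suppose that, for each $n$, the points $\boldsymbol y_n,\boldsymbol z_n\in\operatorname{conv}S_n$ lie in a common cell. Then*

$$\Big|\sum_{n=1}^mF_{\boldsymbol u}(\boldsymbol z_1,\dots,\boldsymbol z_{n-1},\ \boldsymbol y_n-\boldsymbol z_n,\ \boldsymbol z_{n+1},\dots,\boldsymbol z_m)\Big|\le4d^2\|F_{\boldsymbol u}\|.$$

*Proof.* If $\|F_{\boldsymbol u}\|=0$, every term vanishes by multilinearity. Otherwise rescale $\boldsymbol u$ so that $\|F_{\boldsymbol u}\|=1$. Put

$$\boldsymbol z_n(\tau)=(1-\tau)\boldsymbol z_n+\tau\boldsymbol y_n,\qquad \varphi(\tau)=F_{\boldsymbol u}(\boldsymbol z_1(\tau),\dots,\boldsymbol z_m(\tau)).\tag{7}$$

Then $\varphi$ is a real polynomial with $|\varphi|\le1$ on $[0,1]$, and the sum to be bounded is $\varphi'(0)$.

Let $\tau$ be complex with $|\tau|\le2$. The vector $\boldsymbol z_n(\tau)$ is a combination of rows of $S_n$ with absolute coefficient sum at most $|1-\tau|+|\tau|\le5$. By (3), its $r$-th coordinate has magnitude at most

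$$|z_{nr}|+2|y_{nr}-z_{nr}|\le|z_{nr}|+h(z_{nr})=1+1/N.$$

Lemma 1 and $m\le N$ give

$$|\varphi(\tau)|\le e(1+6N)^{R-1}\le(7N)^R\le2^d.$$

By Cauchy's estimate, the coefficient of $\tau^j$ in $\varphi$ has magnitude at most $2^{d-j}$. The terms of degree greater than $d$ thus contribute at most 1 on $[0,1]$. The truncation $p$ of $\varphi$ to degree $d$ therefore satisfies $|p|\le2$ on $[0,1]$. Markov's inequality yields $|\varphi'(0)|=|p'(0)|\le4d^2$. $\square$

**Lemma 3.** *Let $\boldsymbol u$ be real. Suppose that, for each $n$, the rows $\boldsymbol y_n,\boldsymbol z_n$ belong to one group of an $\epsilon$-grouping of a class $C_n$ of $S_n$. Then*

$$|F_{\boldsymbol u}(\boldsymbol y_1,\dots,\boldsymbol y_m)-F_{\boldsymbol u}(\boldsymbol z_1,\dots,\boldsymbol z_m)|\le8\epsilon d^2\|F_{\boldsymbol u}\|.$$

*The same holds for modes that are not scaled.*

*Proof.* Column scalings can be absorbed into $\boldsymbol u$, and they preserve classes and groupings. We may therefore assume that the modes are scaled.

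By (4), $\boldsymbol y_n-\boldsymbol z_n=\epsilon(\boldsymbol p_n-\boldsymbol q_n)$ with $\boldsymbol p_n,\boldsymbol q_n\in\operatorname{conv}C_n$. Define $\boldsymbol z_n(\tau)$ and $\varphi$ by (7). For $\tau\in[0,1]$, the points $\boldsymbol z_n(\tau)$, $\boldsymbol p_n$ and $\boldsymbol q_n$ lie in $\operatorname{conv}C_n$, and hence in one cell. Also,

$$\boldsymbol y_n-\boldsymbol z_n=\epsilon\big(\boldsymbol p_n-\boldsymbol z_n(\tau)\big)-\epsilon\big(\boldsymbol q_n-\boldsymbol z_n(\tau)\big).$$

So $\varphi'(\tau)$ is $\epsilon$ times the difference of two sums of the kind in Lemma 2, both with base points $\boldsymbol z_n(\tau)$. Hence $|\varphi'(\tau)|\le8\epsilon d^2\|F_{\boldsymbol u}\|$. Integrating over $[0,1]$ proves the claim. $\square$

To compute groupings, we use the approximate barycentric spanners of [Awerbuch and Kleinberg, 2008]. Given a finite set that spans a space of dimension $\rho$, their algorithm selects a basis from the set in which every member has coordinates in $[-2,2]$. It uses $\operatorname{poly}(\rho)$ linear optimizations over the set and $\operatorname{poly}(\rho)$ further operations.

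**Lemma 4.** *For $\epsilon\in(0,1]$, any nonempty list $C$ in $\mathbb R^R$ has an $\epsilon$-grouping with at most $(5R/\epsilon)^R$ groups. It can be computed in $|C|\operatorname{poly}(R,\log(2/\epsilon))$ operations.*

*Proof.* Fix $\boldsymbol c_0\in C$, and let $\rho\le R$ be the dimension of the span of $C-\boldsymbol c_0$. If $\rho=0$, one group suffices. Otherwise find $\boldsymbol c_1,\dots,\boldsymbol c_\rho\in C$ such that every $\boldsymbol c\in C$ satisfies

$$\boldsymbol c-\boldsymbol c_0=\sum_{l=1}^\rho\theta_l(\boldsymbol c)(\boldsymbol c_l-\boldsymbol c_0),\qquad|\theta_l(\boldsymbol c)|\le2.$$

Group the rows by the integers $\lfloor\rho(\theta_l(\boldsymbol c)+2)/\epsilon\rfloor$, $l\in[\rho]$. Each integer takes at most $4\rho/\epsilon+1\le5R/\epsilon$ values.

Two rows in one group differ by $\sum_l\alpha_l(\boldsymbol c_l-\boldsymbol c_0)$ with $\sum_l|\alpha_l|\le\epsilon$. The set $\operatorname{conv}C-\operatorname{conv}C$ is convex and symmetric and contains each $\boldsymbol c_l-\boldsymbol c_0$, so (4) follows.

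Each linear optimization is one scan of $C$. The integers are found by binary search, and the groups are kept in a balanced search tree. This gives the stated cost. $\square$

**Theorem 1.** *Let the factor matrices be real and let $\delta\in(0,1/2]$. Algorithm 1 returns a pool with $|\Psi|\le(20R/\delta)^R$ such that*

$$|x_{\boldsymbol i}(\boldsymbol u)-x_{\pi(\boldsymbol i)}(\boldsymbol u)|\le\delta\|\mathcal X_{\boldsymbol u}\|_\infty\qquad\text{for all }\boldsymbol i\text{ and all }\boldsymbol u\in\mathbb R^R.\tag{8}$$

*In particular, $\max_{\boldsymbol j\in\Psi}|x_{\boldsymbol j}(\boldsymbol u)|\ge(1-\delta)\|\mathcal X_{\boldsymbol u}\|_\infty$. The algorithm is deterministic, and its number of operations is*

$$L\operatorname{poly}(R,\log(N/\delta))+N\Big(\frac{R\log N}{\delta}\Big)^{O(R)}.\tag{9}$$

*For every fixed $\eta>0$, the second term is at most $(R/\delta)^{O(R)}N^{1+\eta}$.*

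*Proof.* The size bound is Lemma 4, applied in step 3.

Fix $\boldsymbol u$ and follow $\boldsymbol i$ through the algorithm. At every stage, the values of $F_{\boldsymbol u}$ on the current modes are entries of $\mathcal X_{\boldsymbol u}$. Hence $\|F_{\boldsymbol u}\|\le\|\mathcal X_{\boldsymbol u}\|_\infty$ throughout. Merging does not change the selected value. By Lemma 3, each thinning step changes it by at most $8\epsilon d^2\|\mathcal X_{\boldsymbol u}\|_\infty$. By (5), the $T$ steps together change it by at most $(\delta/2)\|\mathcal X_{\boldsymbol u}\|_\infty$.

In step 3 there is a single mode $C$, and $|\langle\boldsymbol u,\cdot\rangle|\le2\|\mathcal X_{\boldsymbol u}\|_\infty$ on $\operatorname{conv}C-\operatorname{conv}C$. The last change is therefore at most $(\delta/2)\|\mathcal X_{\boldsymbol u}\|_\infty$ as well. This proves (8). Applying (8) to an entry of largest magnitude gives the next assertion.

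A mode has at most $J^R$ classes, so by Lemma 4 it has at most $M$ rows after thinning. The first round processes $L$ rows. All later steps together process $O(N)$ modes, each with at most $M^2$ rows. Forming, scaling, labelling and grouping cost $\operatorname{poly}(R,\log(N/\delta))$ per row, which gives (9). The final assertion follows from $(\ln N)^c\le(c/\eta)^cN^\eta$, with $c=O(R)$. $\square$

We now turn to the two extraction strategies. Let

$$\nu(\theta)=\#\{\boldsymbol i:\ |x_{\boldsymbol i}|\ge\theta\}.$$

**Theorem 2.** *Under the assumptions of Theorem 1, the following can be done after preprocessing of cost (9), with $O(N\log(LM))$ operations per output tuple.*

*(a) All tuples can be listed without repetition so that each $\boldsymbol i$ is among the first $\nu(|x_{\boldsymbol i}|-2\delta\|\mathcal X\|_\infty)$.*

*(b) For a given threshold $\theta$, there is a set $W$ with*

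$$\{\boldsymbol i:|x_{\boldsymbol i}|\ge\theta\}\ \subseteq\ W\ \subseteq\ \{\boldsymbol i:|x_{\boldsymbol i}|\ge\theta-3\delta\|\mathcal X\|_\infty\}$$

*whose size is computed exactly. If $W$ is nonempty, it can be sampled uniformly, using one uniform random integer per sample.*

*Proof.* Lemma 5 in Section 5 provides the size of each bucket, and access to its $\ell$-th member in $O(N\log(LM))$ operations.

For (a), list the buckets in decreasing order of the magnitudes of their representatives. If $\boldsymbol l$ is listed no later than $\boldsymbol i$, then $|x_{\pi(\boldsymbol l)}|\ge|x_{\pi(\boldsymbol i)}|$. Two applications of (8) give $|x_{\boldsymbol l}|\ge|x_{\boldsymbol i}|-2\delta\|\mathcal X\|_\infty$.

For (b), compute $\Delta=\frac{\delta}{1-\delta}\max_{\boldsymbol j\in\Psi}|x_{\boldsymbol j}|$. By Theorem 1, $\delta\|\mathcal X\|_\infty\le\Delta\le2\delta\|\mathcal X\|_\infty$. Let $W$ be the union of the buckets with $|x_{\boldsymbol j}|\ge\theta-\Delta$. Both inclusions follow from (8). To sample, draw a uniform integer from $[|W|]$, locate its bucket by binary search, and return the corresponding member. $\square$

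The same proof works with $x_{\boldsymbol i}$ or $-x_{\boldsymbol i}$ in place of $|x_{\boldsymbol i}|$, keeping $\Delta$ and the error terms unchanged. So the largest and the smallest signed entries can also be found, with additive error $O(\delta)\|\mathcal X\|_\infty$.

**Theorem 3.** *Let the factor matrices be real and let $\delta\in(0,1/2]$. Algorithm 2 lists all tuples without repetition, and has the following properties.*

*(a) Its $j$-th output has magnitude at least $1-\delta$ times the $j$-th largest magnitude.*

*(b) Each $\boldsymbol i$ is among the first $\nu((1-\delta)|x_{\boldsymbol i}|)$ outputs. If $k\ge1$ is real, $\delta\le1/(2k+1)$ and $x_{\boldsymbol i}\neq0$, then*

$$\nu\big((1-\delta)|x_{\boldsymbol i}|\big)\le\sqrt e\;\frac{\|\mathcal X\|_k^k}{|x_{\boldsymbol i}|^k}.\tag{10}$$

*Preprocessing costs at most $N$ times (9). The $s$-th output costs $O\big(LR(20R/\delta)^R+L\log(sL)\big)$ operations.*

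*Proof.* The extensions of the queued prefixes always partition the tuples not yet listed. Indeed, step 2(b) divides the remaining extensions of the removed prefix according to the first position at which they differ from $\boldsymbol i$.

The extensions of a prefix $(i_1,\dots,i_n)$ form the tensor with factors $\boldsymbol A^{(n+1)},\dots,\boldsymbol A^{(N)}$ and weight vector $\boldsymbol u=\boldsymbol a^{(1)}_{i_1*}*\cdots*\boldsymbol a^{(n)}_{i_n*}$. By Theorem 1, the key of the prefix is at least $1-\delta$ times the largest magnitude among its extensions. This is trivially true when $n=N$. Consequently, every output has magnitude at least $1-\delta$ times that of every tuple not listed before it.

Before the $j$-th output, at least one of the $j$ tuples of largest magnitude is still unlisted, which gives (a). All outputs up to and including $\boldsymbol i$ have magnitude at least $(1-\delta)|x_{\boldsymbol i}|$, which gives the first part of (b). Inequality (10) follows from $\nu(\theta)\theta^k\le\|\mathcal X\|_k^k$ and

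$$(1-\delta)^{-k}\le\Big(1+\frac1{2k}\Big)^k\le\sqrt e.$$

Each output creates at most $L$ prefixes. Each prefix is stored as a pointer to that output, a length and a last index. Their weight vectors take $O(LR)$ operations in total, and each witness takes one scan of a pool. The queue holds $O(sL)$ prefixes, and the cost bound follows. $\square$

In particular, suppose that the $(t+1)$-th largest magnitude is less than $1-\delta$ times the $t$-th. By (b), the first $t$ outputs are then exactly the top $t$ tuples, whatever the size of the tensor.

## 4 Sampling for Recommender Systems

Let the rows of $\boldsymbol A^{(1)}$ describe users. Lu *et al.* save work in this setting by sharing pools of sampled tuples among users. Theorem 1 gives a shared pool with a worst-case guarantee, because (8) holds for all $\boldsymbol u$ at once.

We run Algorithm 1 once on $\boldsymbol A^{(2)},\dots,\boldsymbol A^{(N)}$ and store $\boldsymbol v_{\boldsymbol j}$ for each $\boldsymbol j\in\Psi$. For a user $\boldsymbol u$, we return the pool member that maximizes $\langle\boldsymbol u,\boldsymbol v_{\boldsymbol j}\rangle$. Its score is within $\delta\|\mathcal X_{\boldsymbol u}\|_\infty$ of that user's best score. If the user's scores are nonnegative, this is a $(1-\delta)$-approximation.

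The search takes $O(R(20R/\delta)^R)$ operations, independently of the order and of the numbers of items. The guarantee also covers users who arrive after the pool is built.

## 5 Implementation Details

A bucket may contain exponentially many tuples, so it is stored implicitly.

**Lemma 5.** *Within the cost (9), one can compute all bucket sizes and build tables that return the $\ell$-th member of any bucket in $O(N\log(LM))$ operations.*

*Proof.* For each row at each stage, consider the set of partial index tuples that are mapped to it. For an original row, this set is a singleton. For a row kept from a group, it is the disjoint union of the sets of the group's members. For a product row, it is the Cartesian product of two sets. All sizes are therefore obtained by additions and multiplications along the algorithm. For each group, we store the prefix sums of its members' sizes.

To find the $\ell$-th member of a set, we descend through this description. At a union, binary search selects the part and the position within it. At a product, division with remainder gives the positions in the two factors. The descent visits each mode of each round a constant number of times, which is $O(N)$ visits in total. A group has at most $\max(L,M^2)$ members, so each visit costs $O(\log(LM))$. $\square$

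Our operation counts include comparisons and arithmetic, with integer division for the bucket sizes. For rational input, exact arithmetic adds only a polynomial factor. Stored rows are products of at most $N$ input rows, and scaling is applied only to copies. The coordinates in Lemma 4 are ratios of determinants of order at most $R$. Bucket sizes are at most $\prod_nL_n$. All these numbers have polynomial bit length.

## 6 A Lower Bound

We show that the exponent in (9) has the right order. The Multicolored Clique problem asks whether a graph on $V$ vertices, colored with $\kappa$ colors, has a clique with one vertex of each color. Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(\kappa)V^{o(\kappa)}$ for any computable $f$ [Cygan *et al.*, 2015].

Our reduction follows the standard pattern of selecting one edge for each pair of colors. A related reduction, with two dimensions per color, is used for norm maximization over zonotopes in [Das *et al.*, 2026].

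**Theorem 4.** *Assume ETH, and let $f$ be computable. No deterministic algorithm, given nonnegative rational factors of total bit length $b$ and an accuracy $\delta$, finds a tuple with $x_{\boldsymbol i}\ge(1-\delta)\|\mathcal X\|_\infty$ in time $f(R)(b/\delta)^{o(R)}$.*

*Proof.* Let $3\le\kappa\le V$. We may assume that every pair of colors is joined by some edge. Put $m=\kappa-1$, and give vertex $g\in[V]$ the number $s_g=g/(V+1)$.

There are $R=2\kappa$ columns, two for each color. There is one mode for each pair of colors, with one row for each edge between those colors. For each endpoint $g$ of the edge, the row has the values $s_g^{1/m}$ and $(1-s_g)^{1/m}$ in the two columns of the color of $g$. Its other values are 1.

An index tuple selects $m$ endpoints $g_1,\dots,g_m$ of each color. That color contributes

$$\Big(\prod_{l=1}^ms_{g_l}\Big)^{1/m}+\Big(\prod_{l=1}^m(1-s_{g_l})\Big)^{1/m}\tag{11}$$

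to the entry. By the inequality of arithmetic and geometric means, (11) is at most 1. It equals 1 if the endpoints coincide.

Suppose instead that two of the numbers $s_{g_l}$, say $s$ and $s'$, differ. Replacing both by $\sqrt{ss'}$ preserves the first geometric mean. It lowers the corresponding arithmetic mean by

$$\frac{(\sqrt s-\sqrt{s'})^2}{m}\ge\frac{(s-s')^2}{4m}\ge\zeta,\qquad\text{where }\zeta=\frac1{4\kappa(V+1)^2}.$$

So (11) is then at most $1-\zeta$. Thus an entry equals $\kappa$ if its edges form a multicolored clique, and is at most $\kappa-\zeta$ otherwise.

Now round all factor values down to multiples of $\zeta/(4\kappa^2)$, which takes polynomial time. Each of the $2\kappa$ terms of an entry has $m$ affected factors, all in $[0,1]$. An entry therefore decreases by at most $\zeta/2$.

Take $\delta=\zeta/(4\kappa)$. Since $(1-\delta)(\kappa-\zeta/2)>\kappa-\zeta$, the algorithm must return a clique whenever one exists. Both $b$ and $1/\delta$ are polynomial in $V$, and $R=2\kappa$. The assumed running time would therefore contradict ETH. $\square$

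In particular, ETH rules out the running time $(R/\delta)^{o(R)}\operatorname{poly}(b)$.

## 7 Conclusion

We gave a deterministic approximation scheme for the entries of largest magnitude in a CP tensor with real factors. For fixed rank and accuracy, it finds a near-maximal entry in time nearly linear in the size of the factors. Its listing version needs fewer candidates than the star sampling bound and has no failure probability, at a cost exponential in the rank. Under ETH, the exponent is optimal up to a constant when the accuracy is part of the input. For constant $\delta$, we do not know whether $R^{O(R)}$ can be reduced to $2^{O(R)}$ for signed factors. The results are theoretical, and we have not evaluated the algorithms experimentally.
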